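# List Decoding of Crisscross Errors with Asymptotically Optimal Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we construct array codes that correct crisscross errors without treating them as rank errors. Fix a finite field, which may be binary, a list size $L$, and $\epsilon>0$. For all large $n$, all $m\ge n$, and all $1\le t\le n$, we obtain a linear code of $m\times n$ arrays with redundancy at most $(1+1/L+\epsilon)tm$ that corrects arbitrary errors in any $t$ rows and columns with a list of at most $L$ codewords. Construction and decoding take deterministic polynomial time. When $(1+1/L)t\le n$, the factor $1+1/L$ is optimal among linear codes. If also $t\ge L$, the arrays are square, and the corrupted entries are uniformly random, the decoder error probability *decreases exponentially* with $tn$, however many rows and columns are corrupted.

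## I. Introduction

A crisscross error corrupts some rows and columns of an $m\times n$ array, $m\ge n$, as happens in memory chips and magnetic tapes [1]. We refer to rows and columns as *lines*. An error confined to $t$ lines has rank at most $t$, so a maximum rank distance (MRD) code [1]–[3] corrects it with $2tm$ redundant symbols. Gadouleau and Yan [4] approximated crisscross errors by equiprobable errors of a given rank, and showed that bounded rank distance decoding then errs with probability $O(q^{-t^2})$.

This approximation is costly. There are more than $q^{t(m+n-t)}/4$ errors of rank $t$, so correcting them, even with a short list, requires about $t(m+n-t)$ redundant symbols. In contrast, $t$ lines contain at most $tm$ symbols. For square arrays and $t\ll n$, the two quantities differ by a factor of two.

Several works recover this factor under additional assumptions. Roth [5] approached redundancy $tn$ for square arrays when the error values are random. For arbitrary error values, Wachter-Zeh [6] gave a list decoder up to a Johnson-like radius, for codes built from maximum distance separable codes over large fields. Liu, Xing, and Yuan [7] showed that random codes are list decodable up to the Singleton bound, and derived efficient codes from list decoders for the Hamming and rank metrics. These ingredients approach the Singleton bound only for large alphabets and for very unbalanced arrays, respectively. Over a fixed field, Chen, Cheraghchi, and Shagrithaya [8], improving on [9], attained the optimal rate for *erasures* of constant fractions of the rows and columns. To our knowledge, no efficient code was known to approach redundancy $tn$ for arbitrary crisscross errors in square binary arrays.

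We fix $q$, $L$, and $\epsilon>0$, and assume that $n$ is sufficiently large. Our contributions are as follows.

- For all $m\ge n$ and $1\le t\le n$, we construct a linear code over $\mathrm{GF}(q)$ with redundancy at most $(1+1/L+\epsilon)tm$ that is list decodable from any $t$ corrupted lines with list size $L$ (Theorem 1). Construction and decoding take deterministic polynomial time. If $(1+1/L)t\le n$, every linear code with this list size has redundancy at least $(1+1/L-o(1))tm$.
- For $n\le m\le 2n$, we prove a finer result. If the corrupted lines contain at most $A\ge n$ entries in total, redundancy $(1+1/L+\epsilon)A$ suffices for list size $L$, and a set containing the list can be found in polynomial time (Proposition 2).
- For uniformly random errors on an arbitrary set of lines, and for $L\le t\le Ln/(L+1)$, we bound the decoder error probability (Theorem 2). For square arrays the bound is $q^{-\Omega(tn)}$.

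The degrees of the running times depend on $q$, $L$, and $\epsilon$, and the results are asymptotic.

We combine small inner codes, a sampler, and an outer code of high rate, following Alon, Edmonds, and Luby [10]. For the Hamming metric over large alphabets, this scheme is known to transfer optimal list sizes and other local properties from the inner code [11], [12]. Two obstacles arise here. Rows and columns overlap, so neither can be treated as large symbols. Also, $t$ may be much smaller than $n$, so every loss must be small compared to $tm$ rather than $mn$. We overcome both by cutting the array into tiles that sample rows and columns simultaneously, at a scale adapted to $t$.

Section II contains definitions, lower bounds, and two known decoding results. Section III introduces crisscross designs and studies their properties. Section IV constructs the codes and their decoder, and Section V bounds the decoder error probability.

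## II. Preliminaries

### A. Cover metric

Let $F=\mathrm{GF}(q)$. The positions of an array are called *cells*. For a set $S$ of lines, $[S]$ is the set of cells on these lines, and $|[S]|$ is the *area* of $S$. We say that $S$ *covers* an array if the array vanishes outside $[S]$. The *cover distance* between two arrays is the least number of lines that cover their difference [1]. It is the size of a minimum vertex cover in a bipartite graph, and hence is computable in polynomial time.

A set of $a$ rows and $b$ columns has area at least $\max\{an,bm\}$. Since $m\ge n$,
$$|S|\le 2|[S]|/n. \tag{1}$$

The *redundancy* of a code $C\subseteq F^{m\times n}$ is $mn-\log_q|C|$. The code is *$(t,L)$-list decodable* if every array is within cover distance $t$ of at most $L$ codewords. Constants implied by $O(\cdot)$ and $\Omega(\cdot)$ depend only on $q$ and $L$, and $\log$ denotes the binary logarithm.

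### B. The Singleton bound for lists

The first bound below is the generalized Singleton bound of Shangguan and Tamo [13], applied to columns.

**Proposition 1.** Let $C$ be $(t,L)$-list decodable with redundancy $\rho$. If $(1+1/L)t\le n$, then
$$\rho\ge (t+\lfloor t/L\rfloor)m-\log_qL.$$
If $C$ is linear and $(L+1)t\le n$, then $\rho\ge(1+1/L)(tm-\log_qL)$.

*Proof.* Let $g=\lfloor t/L\rfloor$. If the first bound fails, some $L+1$ codewords agree outside the first $t+g$ columns. Since $(L+1)g\le t+g$, we may assign to each of them its own $g$ columns among the first $t+g$. Consider an array that agrees with each codeword on the assigned columns, and with all of them on the last $n-t-g$ columns. It is within distance $t$ of all $L+1$ codewords, a contradiction.

For the second bound, take $L+1$ disjoint sets of $t$ columns. The tuples $(E_0,\dots,E_L)$ such that $E_i$ is covered by the $i$-th set and all $E_i-E_0\in C$ form a space of dimension at least $(L+1)tm-L\rho$. If such a tuple had $E_0\notin C$, its entries would be nonzero with disjoint supports, hence distinct, and the codewords $E_0-E_i$ would form a list of size $L+1$. Thus all $E_i$ are codewords, and there are at most $L$ choices for each. The dimension is therefore at most $(L+1)\log_qL$. ∎

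We apply the second bound when $(L+1)t\le n$, and the first otherwise. This shows that linear codes satisfy $\rho\ge(1+1/L-O(1/n))tm$ whenever $(1+1/L)t\le n$.

### C. Gabidulin codes and folded Reed–Solomon codes

Let $s\le s'$, and view an $s'\times s$ array as a vector $z\in\mathrm{GF}(q^{s'})^s$. Fix $\beta_1,\dots,\beta_s\in\mathrm{GF}(q^{s'})$ linearly independent over $F$, and let $\sigma_i(z)=\sum_lz_l\beta_l^{q^i}$. An array of rank at most $j$ can be recovered from $\sigma_0(z),\dots,\sigma_{2j-1}(z)$ in polynomial time [1], [3]. When $2j\ge s$, this amounts to inverting a Moore matrix.

We also use folded Reed–Solomon codes [14], with the linear-algebraic decoder of [15].

**Lemma 1 (List recovery).** Let $0<\delta<1/3$, $v=\lceil L/\delta\rceil$, $h\ge v/\delta$, and $q^e>Nh$. There is a linear code $D\subseteq(\mathrm{GF}(q^e)^h)^N$ of dimension $k=\lfloor(1-3\delta)Nh\rfloor$ over $\mathrm{GF}(q^e)$ with the following property. Given at most $L$ candidate symbols in each of the $N$ positions, all codewords that match a candidate in at least $(1-\delta)N$ positions can be found in time polynomial in $q^{ev}$.

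*Proof.* Let $\xi$ be a primitive element. Encode a polynomial $f$ of degree less than $k$ by placing $(f(\xi^{ih+j}))_{0\le j<h}$ in position $i$, for $0\le i<N$. Find polynomials $P_0,\dots,P_{v-1}$ of degree at most $\delta Nh$, not all zero, such that
$$\sum_lP_l(\xi^{ih+j})\,y_{j+l}=0$$
for every candidate $y$ in position $i$ and every $0\le j\le h-v$. They exist because there are more than $LNh$ unknowns and at most $LNh$ equations.

For a matching codeword, $\sum_lP_l(X)f(\xi^lX)$ has degree less than $(1-2\delta)Nh$ and at least $(1-\delta)^2Nh$ roots, so it is zero. After dividing by a power of $X$, we may assume that some $P_l(0)\ne0$. The lowest degree $d$ occurring in a nonzero solution $f$ satisfies $\sum_lP_l(0)\xi^{ld}=0$, which holds for fewer than $v$ values of $d<k$. The solutions thus form a space of dimension less than $v$, which we enumerate. ∎

## III. Crisscross Designs

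### A. Definition and list size

In this section, $T$ is a set of cells. A word on $T$ assigns an element of $F$ to each cell of $T$. We regard a $j$-tuple of words as a single word with entries in $F^j$.

**Definition 1 (Weight of a subspace).** A *coloring* assigns to each line meeting $T$ one of the $J=2^{L+1}$ subsets of $\{0,\dots,L\}$. A line is *colored* if its subset is nonempty. The *class* of a cell is the pair formed by the colors of its row and its column, and $T_\kappa$ is the set of cells of $T$ in class $\kappa$. The *weight* of an $F$-linear space $W$ of words is
$$\omega(W)=\sum_\kappa|T_\kappa|\,\dim\big(W|_{T_\kappa}\big),$$
where $W|_{T_\kappa}$ is the space of restrictions to $T_\kappa$.

**Definition 2 (Crisscross design).** A linear code $C$ on $T$ is an *$(r,u)$-design* if $\omega(W)\ge r\dim W$ for every coloring with at most $u$ colored lines, and every subspace $W\subseteq C$ of dimension at most $L$ whose words are covered by the colored lines.

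This notion is a counterpart, for overlapping lines, of the subspace design property used by Chen and Zhang [16]. Taking $\dim W=1$, we obtain
$$|[S]\cap T|\ge r\quad\text{if } |S|\le u \text{ and } S \text{ covers a nonzero codeword.} \tag{2}$$

**Lemma 2 (Interleaving).** If $C$ is an $(r,u)$-design, then so is the code $C^j$ of $j$-tuples of codewords.

*Proof.* Let $W\subseteq C^j$ be as in Definition 2. Let $W_1$ and $W_0$ be the image and the kernel of its projection on the first component. This projection maps $W|_{T_\kappa}$ onto $W_1|_{T_\kappa}$ and annihilates $W_0|_{T_\kappa}$. Hence $\omega(W)\ge\omega(W_1)+\omega(W_0)$. Since $W_0$ may be viewed as a subspace of $C^{j-1}$, the result follows by induction. ∎

The next proof adapts the partition argument of [16].

**Lemma 3 (List size of a design).** Let $C$ be an $(r,u)$-design, and let $E_0,\dots,E_L$ be distinct words in one coset of $C$. If $S_i$ covers $E_i$ for all $i$ and $|\bigcup_iS_i|\le u$, then
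$$\sum_{i=0}^L|[S_i]\cap T|\ge Lr.$$

*Proof.* Give each line $\ell$ the color $\{i:\ell\in S_i\}$. For a class $\kappa$, let $U_\kappa$ be the union of its two colors. Then $T_\kappa\subseteq[S_i]$ for $i\in U_\kappa$, while $E_i$ vanishes on $T_\kappa$ for $i\notin U_\kappa$. For nonempty $I\subseteq\{0,\dots,L\}$, let
$$\lambda_\kappa(I)=\min\{|I|-1,\ |I\cap U_\kappa|\}.$$
We prove by induction on $|I|$ that
$$\sum_\kappa|T_\kappa|\lambda_\kappa(I)\ge(|I|-1)r. \tag{3}$$

The case $|I|=1$ is trivial. Otherwise, let $W$ be spanned by the differences of the $E_i$, $i\in I$, and let $w=\dim W\ge1$. Choose $w+1$ affinely independent points among these $E_i$, and let $H_j$ be the affine hull of the first $j+1$ of them, with $H_{-1}=\emptyset$. The sets
$$I_j=\{i\in I:E_i\in H_j\setminus H_{j-1}\},\qquad 0\le j\le w,$$
are nonempty and partition $I$. Points chosen from distinct parts are affinely independent.

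Fix $\kappa$, and suppose that exactly $p$ parts are not contained in $U_\kappa$. We then have $p$ affinely independent points that vanish on $T_\kappa$, so $\dim W|_{T_\kappa}\le\min\{w,w+1-p\}$. Also, $\lambda_\kappa(I_j)$ equals $|I_j\cap U_\kappa|$ for these $p$ parts, and $|I_j\cap U_\kappa|-1$ for the others. Therefore
$$\lambda_\kappa(I)-\sum_j\lambda_\kappa(I_j)=\min\{w,w+1-p\}\ge\dim W|_{T_\kappa}.$$
We multiply by $|T_\kappa|$ and sum over $\kappa$. By induction, the left side of (3) is at least $\omega(W)+\sum_j(|I_j|-1)r\ge(|I|-1)r$.

The lemma follows from (3) with $I=\{0,\dots,L\}$, because $\lambda_\kappa(I)\le|U_\kappa|$ and $\sum_\kappa|T_\kappa||U_\kappa|=\sum_i|[S_i]\cap T|$. ∎

### B. Designs with few colorings

When there are few colorings, a design can be found greedily. We draw the parity checks from a small-bias set of the type introduced in [17].

**Lemma 4 (Greedy construction).** Let $\Gamma$ be the number of colorings with at most $u$ colored lines. For any $r>0$, an $(r,u)$-design on $T$ with $r+\log_q\Gamma+O(1)$ parity checks can be constructed in time polynomial in $|T|$, $r$, and $\Gamma$.

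*Proof.* A *pattern* consists of such a coloring, an integer $1\le w\le L$, and subspaces $V_\kappa\subseteq F^w$ with $\sum_\kappa|T_\kappa|\dim V_\kappa<rw$. There are at most $\Gamma'=\Gamma Lq^{L^2J^2}$ patterns. A *witness* for a pattern is a $|T|\times w$ matrix $X$ of rank $w$ whose rows indexed by $T_\kappa$ lie in $V_\kappa$ for all $\kappa$. Each pattern has fewer than $q^{rw}$ witnesses. A basis of a subspace violating Definition 2 forms the columns of a witness. Hence it suffices to find a parity-check matrix that annihilates no witness.

Let $\rho=\lceil r+\log_q(3\Gamma')\rceil$, and let $e$ be minimal with $q^e\ge\rho|T|q^{2L}$. Consider the row vector
$$\mathbf h=(\mathrm{Tr}(yx^i))_{0\le i<|T|}$$
for independent uniform $x,y\in\mathrm{GF}(q^e)$, where the trace is to $F$. The columns of a witness $X$ are the coefficient vectors of $w$ linearly independent polynomials. Their values at $x$ are linearly independent over $F$, except with probability at most $q^w|T|/q^e\le q^{-w}/\rho$. When they are independent, $\mathbf hX$ is uniform in $F^w$. Thus
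$$\Pr[\mathbf hX=0]\le p_w,\qquad p_w=(1+1/\rho)q^{-w}.$$

After $i$ rows have been chosen, let $\Phi_i$ be the sum of $p_w^{\rho-i}$ over all patterns and all their witnesses annihilated by these rows. Then $\Phi_0<3\Gamma'q^{r-\rho}\le1$. By averaging, some pair $(x,y)$ gives $\Phi_{i+1}\le\Phi_i$. Choosing such a pair at each step yields $\Phi_\rho<1$, so no witness remains.

It remains to compute $\Phi_i$. For a pattern and a subspace $V\subseteq F^w$, Gaussian elimination counts the annihilated matrices whose rows indexed by $T_\kappa$ lie in $V_\kappa\cap V$ for all $\kappa$. Möbius inversion over the boundedly many subspaces $V$ then counts those of rank $w$. ∎

## IV. Codes for Crisscross Errors

Until Section IV-D, we assume $n\le m\le2n$ and fix an area bound $A$ with $n\le A\le mn$. We let $\delta>0$ be a sufficiently small rational constant, and take $n$ sufficiently large in terms of $q$, $L$, and $\delta$.

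### A. Tiling the array

Let $Q$ be the largest power of two not exceeding $\delta^2n/\log n$, and let $s=\lceil n/Q\rceil$ and $s'=\lceil m/Q\rceil$. Then
$$\delta^{-2}\log n\le s\le2\delta^{-2}\log n+1,\qquad s\le s'\le2s.$$
We work in an enlarged array with $s'Q$ rows and $sQ$ columns, whose set of cells is denoted by $G$. By (1), the enlargement multiplies the area of any set of original lines by at most $1+2Q/n\le1+\delta$.

Let $\theta=2A/n$. By (1), a set of area at most $A$ has at most $\theta$ lines. We choose a power of two $B$, and put $\tau=\theta/B$, as follows.

- *Dense case:* $\theta\ge\delta^{-4}Q$. Let $B=Q$. Then $\delta^{-4}\le\tau\le4s$.
- *Sparse case:* $\theta<\delta^{-4}Q$. Let $B$ be the largest power of two not exceeding $\max\{1,\delta^8\theta\}$. Then $B\le\delta^4Q$ and $2\le\tau\le2\delta^{-8}$.

In both cases, $B=1$ or $\tau\ge\delta^{-4}$. With $N=QB$, we have
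$$N\tau s=\theta Qs\le4A. \tag{4}$$

Fix a surjective additive map $\pi:\mathrm{GF}(Q)\to\mathrm{GF}(2)^{\log B}$. Choose $s'+s$ distinct *slopes* in $\mathrm{GF}(Q)$, of which $s'$ are reserved for rows and $s$ for columns. If $B>Q^{1/3}$, choose them with distinct images under $\pi$, which is possible because $3s\le Q^{1/3}$.

Identify the rows and columns with the affine lines $y=ax+b$ of $\mathrm{GF}(Q)^2$ having the respective slopes. The rows and columns through a point $(x,y)$ form an $s'\times s$ subarray, called the *box* at $(x,y)$. A row and a column meet at exactly one point, so the boxes partition $G$.

Define $\gamma(0)=1$, and for $x\ne0$ let
$$\gamma(x)=\begin{cases}x^2&\text{if }B\le Q^{1/3},\\ x^{-1}&\text{if }B>Q^{1/3}.\end{cases}$$
The *tile* $(x,z)$ is the union of the boxes at the points $(x,y)$ with $\pi(\gamma(x)y)=z$. There are $N$ tiles, each consisting of $M=Q/B$ boxes. Every line meets exactly $Q$ tiles, each in a single box. For a set $S$ of lines, the *load* $\mathrm{ld}_S(T)$ is the number of lines of $S$ that meet the tile $T$. Its mean over all tiles is $|S|/B$.

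**Lemma 5 (Variance of the load).** If $|S|\le(L+1)\theta$, the variance of $\mathrm{ld}_S(T)$ over a uniform tile $T$ is $O(\delta^4\tau^2)$.

*Proof.* We first show that two distinct lines share at most $(1+\delta^4)M$ tiles. Let $(a,b)\ne(0,0)$ be the difference of their coefficients. We must count the $x$ with $\pi(\gamma(x)(ax+b))=0$.

Suppose $B\le Q^{1/3}$. For a nontrivial additive character $\psi$, the sum $\sum_x\psi(ax^3+bx^2)$ is zero if $a=0$. If $a\neq0$, its modulus is at most $2\sqrt Q$ by Weil's bound [18, Theorem 5.38]. Averaging over the $B$ characters that are trivial on $\ker\pi$, and allowing for $x=0$, we find at most $M+2\sqrt Q+1$ solutions. This suffices, as $M\ge Q^{2/3}$.

Suppose $B>Q^{1/3}$. For $x\ne0$, the condition is $\pi(a+b/x)=0$. If $b=0$, then $\pi(a)\ne0$ by the choice of slopes, and $x=0$ is the only solution. If $b\ne0$, there are at most $M$ nonzero solutions. Moreover, $x=0$ can be a solution only if $B<Q$, and then $M\ge\delta^{-4}$. This proves the claim.

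With $\mu=|S|/B\le(L+1)\tau$, the second moment of the load is at most
$$\mu+(1+\delta^4)|S|(|S|-1)/B^2.$$
The variance is hence at most $\mu(1-1/B)+\delta^4\mu^2$. Since $B=1$ or $\tau\ge\delta^{-4}$, the result follows. ∎

Consider a coloring of $G$ with at most $(L+1)\theta$ colored lines. We call a tile *typical* if, for each nonempty color, the load of the rows of that color and the load of the columns of that color are both within $\delta\tau$ of their means.

**Lemma 6 (Typical tiles).** There are constants $c_1,c_2$, depending only on $L$, such that at most $c_1\delta^2N$ tiles are not typical, and every typical tile $T$ meets at most $2(L+1)\tau$ colored lines and satisfies
$$\big|\,|T_\kappa|-|G_\kappa|/N\,\big|\le\Delta\quad\text{for all }\kappa,\qquad\text{where }\Delta=c_2\delta\tau s. \tag{5}$$

*Proof.* The first assertion follows from Lemma 5 and Chebyshev's inequality. A typical tile meets at most $(L+1)\tau+2J\delta\tau\le2(L+1)\tau$ colored lines.

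In the dense case, $T$ is a box. For every color, including the empty one, the numbers of its rows and of its columns with that color are within $O(\delta\tau)$ of their means. Now $|T_\kappa|$ is a product of two such numbers, and $|G_\kappa|/N$ is the product of their means. All factors are at most $2s$, which gives (5).

In the sparse case, the number of cells on two colored lines is $O(\tau^2)$ in $T$, and $O(\theta^2)=O(\tau^2N)$ in $G$. Since $\tau\le\delta s$ for large $n$, (5) holds for classes with two nonempty colors. Next, let $R$ be the set of rows of a nonempty color, and let $\kappa$ pair this color with the empty one. Then
$$|T_\kappa|=s\,\mathrm{ld}_R(T)-O(\tau^2),\qquad |G_\kappa|/N=s|R|/B-O(\tau^2),$$
which gives (5). Columns are treated in the same way. The class with two empty colors follows by subtraction, as $|T|=|G|/N$. ∎

### B. Errors in atypical tiles

Atypical tiles may carry very large loads. We now show that the errors left in them can nevertheless be corrected at small cost.

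**Definition 3 (Residue).** An array $Z$ on $G$ is a *residue* if it vanishes outside at most $c_1\delta^2N$ tiles, and there is a set $S$ of at most $(L+1)\theta$ lines such that, for each tile $T$, $Z|_T$ is covered by $S$ together with at most $2\tau$ further lines, which may depend on $T$.

**Lemma 7 (Correction of residues).** There is a linear code $C_{\rm res}$ on $G$ with redundancy $O(\delta A)$ that corrects every residue. It can be constructed and decoded in polynomial time. In particular, it contains no nonzero residue.

*Proof.* We first find integers $b_j$, independent of the residue $Z$, such that at most $b_j$ boxes of $Z$ have rank at least $j$, and $\sum_jb_j=O(\delta\tau N)$.

Let $w_T$ be the sum of the ranks of the boxes of $Z$ in the tile $T$. Each line meets at most one of these boxes, so $w_T\le\mathrm{ld}_S(T)+2\tau$. Put $\tau_1=2(L+3)\tau$. If $w_T>\tau_1$, the load of $T$ exceeds its mean by at least $w_T/2$. By Lemma 5,
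$$\sum_{T:\,w_T>\tau_1}w_T^2=O(\delta^4\tau^2N).$$
Since $w_T=0$ outside $c_1\delta^2N$ tiles, it follows that $\sum_Tw_T=O(\delta^2\tau N)$.

A tile contains at most $w_T/j$ boxes of rank at least $j$, and none if $w_T<j$. In the dense case it contains only one box. We may therefore take $b_j$ to be the integer part of a bound of the form
$$\begin{cases}O(\delta^4\tau^2N/j^2)&\text{if }j>\tau_1,\\ O(\delta^2\tau N/j)&\text{if }j\le\tau_1,\text{ in the sparse case},\\ O(\delta^2N)&\text{if }j\le\tau_1,\text{ in the dense case}.\end{cases}$$
In the sparse case, $\log\tau_1=O(\log(1/\delta))$. Thus $\sum_jb_j=O(\delta\tau N)$ in both cases.

We now use generalized concatenation [19], with the syndromes $\sigma_i$ of Section II-C. For an array $X$, let $\boldsymbol\sigma_i(X)$ be the vector of the values of $\sigma_i$ on its $Q^2$ boxes. The code $C_{\rm res}$ is defined by requiring, for $1\le j\le s$, that $\boldsymbol\sigma_{2j-2}(X)$ and $\boldsymbol\sigma_{2j-1}(X)$ belong to a Reed–Solomon code over $\mathrm{GF}(q^{s'})$ with $\min\{2b_j,Q^2\}$ parity checks. Such a code exists since $q^{s'}\ge Q^2$, and it corrects $b_j$ errors. By (4), the redundancy is at most $4s'\sum_jb_j=O(\delta A)$.

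Given $X+Z$ with $X\in C_{\rm res}$, we recover the syndromes of $Z$ in rounds $j=1,\dots,s$. Before round $j$, the first $2j-2$ syndromes of every box of $Z$ are known. Decoding each box up to rank $j-1$, and using zero in case of failure, gives an estimate $\hat Z$ that is wrong in at most $b_j$ boxes. For $i\in\{2j-2,2j-1\}$, the vector $\boldsymbol\sigma_i(X+Z-\hat Z)$ thus differs from $\boldsymbol\sigma_i(X)$ in at most $b_j$ positions. Reed–Solomon decoding yields $\boldsymbol\sigma_i(X)$, and hence $\boldsymbol\sigma_i(Z)$. After round $s$, the syndromes determine $Z$. ∎

### C. The code and its decoder

Let
$$r=(1+1/L)(1+2\delta)A,\qquad r_1=r/N+J^2\Delta,\qquad u=2(L+1)\tau.$$
Let $\Gamma$ be the number of colorings of a tile with at most $u$ colored lines. In the dense case $\Gamma\le J^{3s}$, and in the sparse case $\Gamma\le(1+4Jn)^u$. In both cases, $\Gamma$ is polynomial in $n$ and $\log_q\Gamma=O(\delta\tau s)$.

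For each tile $T$, we apply Lemma 4 twice. First, we obtain an $(r_1,u)$-design $C_T$ with $r/N+O(\delta\tau s)$ parity checks. Second, we obtain the parity-check map $\phi_T$ of an $(8\tau s+1,u)$-design, with $O(\tau s)$ output symbols. A line has at most $2s$ cells in $T$, and $4\tau\le u$. By (2), $\phi_T$ is therefore injective on the set of words covered by at most $2\tau$ lines.

Let $e=\lceil3\log n\rceil$. By appending zeros, we view the values of all the $\phi_T$ as elements of $\mathrm{GF}(q^e)^h$, with $h\ge\lceil L/\delta\rceil/\delta$. Since $s\ge\delta^{-2}\log n$, this can be done with $he=O(\tau s)$. For large $n$ we have $Nh<n^3\le q^e$, so Lemma 1 provides a code $D$ whose positions are the tiles.

We define $\bar C$ to be the set of arrays $X$ on $G$ such that
$$X|_T\in C_T\ \text{ for all tiles }T,\qquad\big(\phi_T(X|_T)\big)_T\in D,\qquad X\in C_{\rm res}. \tag{6}$$
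This code is linear over $F$ and can be constructed in polynomial time. By (4), its redundancy is at most
$$r+O(\delta\tau sN)+(3\delta Nhe+e)+O(\delta A)=(1+1/L+O(\delta))A. \tag{7}$$

**Lemma 8 (From tiles to the array).** $\bar C$ is an $(r,(L+1)\theta)$-design.

*Proof.* Suppose that some coloring with at most $(L+1)\theta$ colored lines violates Definition 2. Choose a violating subspace $W$ of least dimension for this coloring, so that $\omega(W)<r\dim W$.

Let $T$ be a typical tile, and let $W_0$ consist of the words of $W$ that vanish on $T$. Suppose that $w=\dim W-\dim W_0$ is positive. By minimality, $\omega(W_0)\ge r\dim W_0$. Restriction maps $W|_{G_\kappa}$ onto $W|_{T_\kappa}$ and annihilates $W_0|_{G_\kappa}$. Hence
$$\dim W|_{T_\kappa}\le\min\big\{w,\ \dim W|_{G_\kappa}-\dim W_0|_{G_\kappa}\big\}.$$
By (5), the weight on $T$ of the $w$-dimensional space $W|_T\subseteq C_T$ is at most
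$$\frac{\omega(W)-\omega(W_0)}{N}+J^2\Delta w<r_1w.$$
Since $T$ meets at most $u$ colored lines, this contradicts the choice of $C_T$.

Thus $W$ vanishes on all typical tiles. Its words are covered by the colored lines, so they are residues by Lemma 6. Lemma 7 gives $W=\{0\}$, a contradiction. ∎

**Proposition 2.** Fix $q$, $L$, and $\epsilon>0$. For all large $n$, all $n\le m\le2n$, and all $n\le A\le mn$, one can construct in polynomial time a linear code $C\subseteq F^{m\times n}$ with redundancy at most $(1+1/L+\epsilon)A$ and the following properties.

1. For any $j\ge1$ and any arrays $Y_1,\dots,Y_j$, there are at most $L$ tuples $(X_1,\dots,X_j)\in C^j$ for which some set of lines of area at most $A$ covers all the differences $Y_i-X_i$.
2. No nonzero codeword is covered by a set of lines of area at most $(1+1/L)A$.
3. Given $Y$, one can compute in polynomial time a set of codewords that contains every $X\in C$ for which $Y-X$ is covered by a set of lines of area at most $A$.

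*Proof.* Let $C$ consist of the words of $\bar C$ that vanish on the added cells. Shortening does not increase redundancy, so (7) gives the required bound when $\delta$ is small.

Suppose that $L+1$ tuples violate the first property. Their covers contain at most $(L+1)\theta$ lines altogether, and their areas in $G$ sum to at most $(L+1)(1+\delta)A<Lr$. This contradicts Lemmas 8, 2, and 3.

A set as in the second property has at most $2\theta$ lines by (1), and its area in $G$ is less than $r$. Hence the second property follows from (2) and Lemma 8.

For the third property, extend $Y$ by zeros to $G$, and let $\alpha=(1+\delta)A/N+3\Delta$. The decoder proceeds as follows.

*Step 1.* For each tile $T$, compute the set $\mathcal L_T$ of all words $Z\in Y|_T+C_T$ that are covered by at most $2\tau$ lines occupying at most $\alpha$ cells of $T$. Since $(L+1)\alpha<Lr_1$, Lemma 3 gives $|\mathcal L_T|\le L$. The computation solves one linear system for each of at most $\Gamma$ sets of lines.

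*Step 2.* Apply Lemma 1, with the candidates $\phi_T(Y|_T-Z)$, $Z\in\mathcal L_T$, in position $T$.

*Step 3.* For each resulting word $(d_T)_T$, form an array $\hat E$. Its restriction to $T$ is the word $Z\in\mathcal L_T$ with $\phi_T(Y|_T-Z)=d_T$, or zero if there is none. There is at most one such word, by the injectivity of $\phi_T$. Decode $Y-\hat E$ by Lemma 7, and output the result if it belongs to $C$.

All steps take polynomial time. To prove correctness, let $X\in C$, and let $E=Y-X$ be covered by a set $S$ of area at most $A$. Give the lines of $S$ one nonempty color, and all other lines the empty color.

A typical tile $T$ meets at most $\tau+2\delta\tau\le2\tau$ lines of $S$. The set $[S]$ is a union of three classes, so (5) gives $|[S]\cap T|\le\alpha$. Thus $E|_T\in\mathcal L_T$. At least $(1-c_1\delta^2)N\ge(1-\delta)N$ tiles are typical, so Step 2 finds the word $(\phi_T(X|_T))_T$.

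For this word, $\hat E$ agrees with $E$ on every typical tile, and is covered by at most $2\tau$ lines on each other tile. Therefore $E-\hat E$ is a residue, and Step 3 recovers $X$ from $Y-\hat E=X+(E-\hat E)$. ∎

For example, square arrays in which a fixed fraction $\rho_1$ of the rows and a fixed fraction $\rho_2$ of the columns are corrupted admit such codes at any rate below $(1-\rho_1)(1-\rho_2)$. This is the rate attained in [8] when the corrupted lines are known to the decoder.

### D. Arrays of arbitrary shape

We can now prove the main result. The decoder treats several layers one at a time, as is done for interleaved codes in [20].

**Theorem 1.** Fix a prime power $q$, an integer $L\ge1$, and $\epsilon>0$. There exists $n_0$ such that, for all $m\ge n\ge n_0$ and $1\le t\le n$, there is a linear $(t,L)$-list decodable code in $\mathrm{GF}(q)^{m\times n}$ with redundancy at most
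$$(1+1/L+\epsilon)\,tm.$$
No nonzero codeword is covered by $t+\lfloor t/L\rfloor$ or fewer lines. Construction, encoding, and the computation of all codewords within cover distance $t$ of a given array take deterministic time polynomial in $m$.

*Proof.* Let $k=\lfloor m/n\rfloor$ and $m_0=\lceil m/k\rceil$. Then $n\le m_0\le2n$ and $m\le km_0\le(1+1/n)m$. Let $C_0$ be the code of Proposition 2 for $m_0\times n$ arrays, with $A=tm_0$ and with $\epsilon/2$ in place of $\epsilon$. Stack $k$ codewords of $C_0$, and shorten the resulting code to $m$ rows. For large $n$, its redundancy is at most
$$k(1+1/L+\epsilon/2)tm_0\le(1+1/L+\epsilon)tm.$$

Superimposing the $k$ layers maps any set of lines to a set of at most as many lines of an $m_0\times n$ array. Hence the layers of an array covered by $t$ lines have a common cover of area at most $A$. The first property in Proposition 2 now bounds the list size, and the second gives the assertion on nonzero codewords.

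To decode, extend the received array by zero rows to $km_0$ rows. For $j=1,\dots,k$, we compute all tuples in $C_0^j$ whose differences from the first $j$ received layers have a common cover by at most $t$ lines. There are at most $L$ such tuples. To pass from $j-1$ to $j$, extend each tuple by each codeword that Proposition 2 outputs for layer $j$, and test the cover condition by bipartite matching. Finally, retain the $k$-tuples that belong to the shortened code and are within cover distance $t$ of the received array. ∎

## V. Decoder Error Probability in the Case of Random Crisscross Errors

We return to the channel that motivates [4]. A set $S$ of lines is fixed and unknown to the decoder, and the error is uniform among all arrays covered by $S$. The decoder computes the list of Theorem 1. It outputs a codeword if the list has exactly one element, and declares a failure otherwise. Let $P_E(S)$ and $P_F(S)$ denote the probabilities of decoder error and decoder failure.

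**Theorem 2.** Suppose that $L\le t\le Ln/(L+1)$, and let
$$p=\binom{m+n}{t}\,q^{-\frac34\lfloor t/L\rfloor(n-t)}.$$
For the code of Theorem 1, $P_E(S)\le p$ for every set $S$ of lines. If $|S|\le t$, then $P_E(S)=0$ and $P_F(S)\le p$.

*Proof.* Denote the code by $C$ and the error by $E$. By linearity, we may assume that the zero codeword is sent. It belongs to the list whenever $|S|\le t$. Hence it suffices to show that the list contains a nonzero codeword with probability at most $p$.

Let $g=\lfloor t/L\rfloor$, so that $1\le g\le n-t$. Fix a set $S'$ of $t$ lines, and consider the event that $S'$ covers $E-X$ for some nonzero $X\in C$. Such an $X$ is covered by $S\cup S'$, so the event is impossible unless $|S\setminus S'|>g$.

In that case, choose $g$ lines of $S\setminus S'$, and let $U$ be the set of their cells outside $[S']$. Deleting $S'$ leaves at least $n-t$ rows and at least $n-t$ columns, and the chosen lines cross in at most $g^2/4$ cells. Thus
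$$|U|\ge g(n-t)-g^2/4\ge\tfrac34g(n-t).$$

Suppose that two errors in the event agree outside $U$. The difference of the corresponding codewords is covered by $S'$ and the $g$ chosen lines, so it is zero by Theorem 1. Both errors then agree with the same codeword on $U$, and hence they are equal. Conditionally on the values of $E$ outside $U$, the event therefore has probability at most $q^{-|U|}$. A union bound over $S'$ completes the proof. ∎

Under the assumptions of Theorem 2, $\lfloor t/L\rfloor\ge t/(2L)$ and $n-t\ge n/(L+1)$. For square arrays, we obtain
$$p\le(2n)^t\,q^{-3tn/(8L(L+1))}=q^{-\Omega(tn)}.$$
This bound is achieved with redundancy at most $(1+1/L+\epsilon)tn$, whereas an MRD code with error correction capability $t$ has redundancy at least $2tn$.
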